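# Which Solve Times Matter? Wall-Clock Bounds for Partitioned and Asynchronous Dual Decomposition in Stochastic Mixed-Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which statistics of the subproblem solve times govern the running time of parallel dual decomposition with $N$ scenarios and $n$ first-stage variables. Only subproblem solves are charged time. For the partitioned subgradient method, we determine the expected running time up to absolute constants on every table of solve times that does not depend on the partitions. Our main result is an asynchronous method that needs no assumption on the solve times. Suppose that first-stage solutions have norm at most $M$ and that optimal multipliers have norm at most $R$ in each scenario. For each scenario, take the Euclidean norm of its $O(n\log(1/\varepsilon))$ longest times between completions. The error is at most $\varepsilon MR$ once the elapsed time exceeds $180/\varepsilon$ times the average of these norms. With equal solve times, the method needs $O(\min\{\varepsilon^{-2},\sqrt{n\log(1/\varepsilon)}/\varepsilon\})$ parallel rounds, compared with $O(\varepsilon^{-2})$ for subgradient methods. Up to the logarithmic factor, this is optimal among deterministic black-box methods when $\varepsilon\ge(\ln n)/n$ and $\sqrt n\le N\le\mathrm{poly}(n)$.

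**Keywords:** stochastic mixed-integer programming • dual decomposition • asynchronous optimization • oracle complexity

## 1. Introduction

We study the wall-clock time needed to compute the Lagrangian bound of a stochastic mixed-integer program (SMIP). With equally likely scenarios $S=\{1,\dots,N\}$, the two-stage problem is

$$\min_{x,y_1,\dots,y_N}\Big\{\frac1N\sum_{s\in S}q_s^\top(x,y_s):(x,y_s)\in K_s,\ s\in S\Big\},$$

where $x\in\mathbb R^n$ and each $K_s$ is a mixed-integer set. Dual decomposition (Carøe and Schultz 1999) gives each scenario its own copy of $x$ and prices the disagreement among the copies. This produces the subproblems

$$\mathcal L_s(\lambda_s):=\min\{q_s^\top(x,y)+\lambda_s^\top x:(x,y)\in K_s\}\tag{1}$$

and the lower bound

$$\phi^{\rm LD}:=\max_{\lambda\in\mathcal C}\frac1N\sum_{s\in S}\mathcal L_s(\lambda_s),\qquad \mathcal C:=\Big\{\lambda:\sum_{s\in S}\lambda_s=0\Big\}.\tag{2}$$

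The subproblems can be solved in parallel, but their solve times are unequal and hard to predict. Lim et al. (2021) proposed two ways to reduce the resulting idle time. Their partitioned subgradient method synchronizes only within random batches of $K$ scenarios. Their asynchronous method uses stale subgradients and converges when delays are bounded. Neither was uniformly better in their experiments. They noted that one persistently hard scenario can stall the partitioned method, and they asked which statistic of the solve times captures the benefit of asynchronicity.

We address this question with three results. In all three, only subproblem solves take time. The last two measure error in units of $MR$, where $M$ bounds the first-stage solutions and $R$ bounds the optimal multipliers (Assumption 1).

First, we give a formula, correct up to absolute constants, for the expected running time of the partitioned method on any table of solve times fixed in advance (Theorem 1). On such tables, partitioning saves at most a factor $O(\lceil\log_KN\rceil)$.

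Second, we give an asynchronous method whose error is controlled by roughly the $n$ longest solves of each scenario, averaged over the scenarios (Theorem 2). The guarantee holds for every execution, even if solve times depend on the multipliers. The method also converges faster than subgradient methods: with equal solve times, its error after $T$ rounds is $\tilde O(\sqrt n/T)$. It certifies its lower bound without a synchronized evaluation and applies unchanged to multistage problems.

Third, we prove a lower bound for deterministic black-box methods on a fixed schedule (Theorem 3). For equal solve times and $\sqrt n\le N\le{\rm poly}(n)$, the two results show that the optimal number of rounds is

$$\min\{\varepsilon^{-2},\ \sqrt n/\varepsilon\}$$

up to a factor $O(\sqrt{\log(1/\varepsilon)})$, for all $(\ln n)/n\le\varepsilon\le1/300$.

Section 2 describes the model. Sections 3 and 4 treat the partitioned and asynchronous methods, Section 5 gives the lower bound, and Section 6 concludes. The longer proofs are in the appendices.

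### 1.1. Related Work

Asynchronous bundle methods were developed by Kim et al. (2019) and Iutzeler et al. (2020), and delay-agnostic proximal methods by Wu et al. (2023). Bounds that depend on average worker speed are known for smooth stochastic problems (Tyurin and Richtárik 2023) and for prescribed update frequencies (Zhang and Jaillet 2025). When nonsmooth functions are accessed through subgradients, dimension-free guarantees require order $\varepsilon^{-2}$ rounds of evaluations (Scaman et al. 2018; see also Lan et al. 2020).

The earlier dimension-dependent round bounds known to us for (2) are $\tilde O(nN)$, from a cutting-plane method, and $\tilde O(n^2)$, from nesting two cutting-plane methods. For $N\ge n$ and $\varepsilon\approx1/n$, these and the subgradient bound are all at least $n^2$, whereas ours is $\tilde O(n^{3/2})$. The closest algorithmic work is that of Dong et al. (2022). They query centroids of outer approximations and need only $\tilde O(nN)$ oracle calls in total, but the calls are sequential. Our lower bound shows that no deterministic black-box method can always finish in $\tilde O(n)$ rounds of one solve per scenario.

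The $\sqrt n$ in our bound parallels the regret of cutting-plane games, studied by Gollapudi et al. (2021) and settled by Sakaue (2026) and Gupta et al. (2026). In those games, every cut points toward a fixed target. Here each scenario's target moves with the other scenarios, and we use a different argument, based on exponential weights and the centroid inequality of Grünbaum (1960). Our coordination step is modeled on progressive hedging (Rockafellar and Wets 1991, Boland et al. 2018). The lower bound combines a resisting oracle (Nemirovski and Yudin 1983), a chain passed between machines (Arjevani and Shamir 2015), and shielding in the spirit of Bubeck et al. (2019).

For independent, identically distributed, light-tailed solve times, the completion times of the partitioned method form a particle system of the kind studied by Brunet and Derrida (1997) and Bérard and Gouéré (2010). Theorem 1 gives up sharp constants in order to cover arbitrary tables.

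## 2. Model of Computation

### 2.1. Subproblem Solves

A *solve* of scenario $s$ at $\lambda_s$ returns the value $\mathcal L_s(\lambda_s)$ and the $x$-part of an optimal solution of (1). This vector is a subgradient of the concave function $\mathcal L_s$. All norms are Euclidean.

**Assumption 1.** *Problem (1) always has an optimal solution, and $\|x\|\le M$ on every $K_s$. Problem (2) has an optimal solution $\lambda^*$ with $\|\lambda_s^*\|\le R$ for all $s$.*

Under this assumption, each $\mathcal L_s$ is $M$-Lipschitz. The *error* of $\lambda\in\mathcal C$ is $\phi^{\rm LD}-\frac1N\sum_s\mathcal L_s(\lambda_s)$.

### 2.2. Time

There are $W$ workers. Computation other than subproblem solves is not charged, and only finitely many solves finish in any bounded time interval. A *round* consists of one solve of each scenario.

A *black-box method* knows $n,N,M,R$ and learns about the scenarios only through solves. It may choose any multipliers for its solves, and it outputs a point of $\mathcal C$.

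## 3. Running Time of the Partitioned Subgradient Method

### 3.1. A Formula for Every Table of Solve Times

Let $K\ge2$ divide $N$. For each iteration $i$, the partitioned method draws an independent, uniformly random partition $\mathcal P^i$ of $S$ into batches of size $K$. Job $(s,i+1)$ is released when all jobs of iteration $i$ in the batch of $s$ have finished. No worker idles while a released job is waiting. The case $K=N$ is the full subgradient method.

Job $(s,i)$ takes time $\xi_{s,i}\ge0$, for $i=1,\dots,T$. In this section, the table $\xi$ is fixed before the partitions are drawn. It is otherwise arbitrary.

For an interval $I$ of iterations, let $Q_I(r)$ be the $r$th largest of the $N$ totals $\sum_{i\in I}\xi_{s,i}$. Put $\ell:=\lceil\log_KN\rceil$. Divide the iterations into consecutive *windows* of length $\ell$, the last of which may be shorter. For a window $J$, define

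$$G(J):=\max\Big\{\sum_{a=1}^mQ_{I_a}(r_a):\ \prod_{a=1}^m\frac N{r_a}\le N\Big\}.\tag{3}$$

The maximum is over all divisions of $J$ into consecutive intervals $I_1,\dots,I_m$ and all ranks $r_a\in\{1,\dots,N\}$. Informally, a chain of dependent jobs can pass through several slow stretches as long as their combined rarity is at most $N$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every fixed table $\xi$ with total $\Xi:=\sum_{s,i}\xi_{s,i}$, the time $\mathcal T_K$ needed for $T$ iterations satisfies*

$$c\Big(\frac\Xi W+\sum_JG(J)\Big)\le\mathbb E\,\mathcal T_K\le\frac\Xi W+21\sum_JG(J).$$

The proof is in Appendix A.

### 3.2. Limits of Partitioning

**Corollary 1.** *For every fixed table, $\mathbb E\,\mathcal T_K\ge c\,\mathcal T_N/\ell$.*

**Proof.** The value $G(J)$ is at least the largest entry in window $J$. Hence $\mathcal T_N\le\Xi/W+\sum_i\max_s\xi_{s,i}\le\Xi/W+\ell\sum_JG(J)$. □

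The factor $\ell$ can be attained. Let $W=N>\ell^2$ and $T\ge\ell$, and suppose that each iteration has one job of length 1, with all others of length 0. If the long job rotates through the scenarios, at most one term of (3) can be positive. Then $G(J)=1$, and partitioning saves a factor of order $\ell$. If the long job always belongs to the same scenario, partitioning saves nothing. The two tables have the same entries in every iteration, so no statistic of the pooled solve times can distinguish them.

## 4. An Asynchronous Cutting-Plane Scheme

In this section, $\mathcal C$ may be any linear subspace of $(\mathbb R^n)^N$. This covers multistage nonanticipativity, with $n$ the number of coupled variables in one scenario. Solve times are positive and otherwise arbitrary.

Each scenario has exactly one job waiting or running at any time. Its completion times $0<t_1<t_2<\cdots$ divide $[0,t]$ into *cycles*, the last of which may be unfinished. For a fixed integer $k\ge1$, define

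$$A_s(t):=\Big(\text{sum of the squared lengths of the $k$ longest cycles of $s$ in }[0,t]\Big)^{1/2}.\tag{4}$$

All cycles are used if there are fewer than $k$. Put $\bar A(t):=\frac1N\sum_sA_s(t)$.

### 4.1. The Algorithm

Replacing $\mathcal L_s(\lambda)$ by $\mathcal L_s(R\lambda)/(MR)$, we describe the method for $M=R=1$. Let $B$ be the unit ball of $\mathbb R^n$, and let $P_B$ and $P_{\mathcal C}$ denote projections.

Each scenario posts a vector $p_s$. At all times, the master splits the posted vectors as

$$\mu(t):=P_{\mathcal C}\,p(t),\qquad z(t):=p(t)-\mu(t),\qquad Z_s(t):=\int_0^tz_s.\tag{5}$$

In the two-stage case, every $z_s(t)$ is the average of the posted vectors.

**Algorithm 1** (Asynchronous Cutting-Plane Algorithm for (2))

*Input:* an integer $k\ge1$ and a tolerance $\eta\ge0$.

At time $t_0=0$, each scenario sets $\lambda_0=\zeta_0=p=0$ and queues a solve at $\lambda_0$. When its $j$th solve finishes at time $t_j$, returning $\mathcal L(\lambda_{j-1})$ and $x_{j-1}$, the scenario takes the following steps. The index $s$ is omitted.

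1. Form the cut $\psi_{j-1}(\lambda):=\mathcal L(\lambda_{j-1})+\langle x_{j-1},\lambda-\lambda_{j-1}\rangle$ and the model $U_j:=\min\{\psi_0,\dots,\psi_{j-1}\}$.
2. Set $A_j:=A(t_j)$ and $w_j:=40A_j/k$. Let $\pi_j$ be the distribution on $B$ with density proportional to
$$\exp\Big(\frac{t_jU_j(\lambda)-\langle Z(t_j),\lambda\rangle}{w_j}-\frac k2\|\lambda\|^2\Big).$$
3. Choose $\lambda_j\in B$ within distance $\eta$ of the mean $m_j$ of $\pi_j$.
4. Set $V_j:=\int_{t_{j-1}}^{t_j}(\mu-\lambda_j)$ and $\zeta_j:=P_B(\zeta_{j-1}-V_j/A_j)$.
5. Post $p:=\lambda_j+\zeta_j$ and queue a solve at $\lambda_j$.

With $\eta=0$, the method is deterministic. With $\eta>0$, step 3 can be carried out in polynomial time, with high probability, by log-concave sampling (Lovász and Vempala 2007). No step combines the cuts of different scenarios.

The output at time $t$ is $\bar\mu(t):=\frac1t\int_0^t\mu\in\mathcal C$. Its value can be certified without further solves. For each scenario, let $J$ be the number of its completed solves minus one, or zero if there are none. Define $\hat\lambda:=\lambda_j$ on $(t_{j-1},t_j]$ for $1\le j\le J$, and $\hat\lambda:=0$ on $(t_J,t]$. Set

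$$LB(t):=\frac1{Nt}\sum_{s\in S}\Big[\int_0^t\mathcal L_s(\hat\lambda_s)-\Big\|\int_0^t(\mu_s-\hat\lambda_s)\Big\|\Big].\tag{6}$$

Once every scenario has finished its first solve, all function values in (6) are known.

### 4.2. Convergence

We state the guarantee in the original units.

**Theorem 2.** *Under Assumption 1, for every execution of Algorithm 1 and every $t>0$,*

$$\phi^{\rm LD}\ \ge\ \frac1N\sum_{s\in S}\mathcal L_s(\bar\mu_s(t))\ \ge\ LB(t)\ \ge\ \phi^{\rm LD}-MR\Big(\frac{90\,\bar A(t)}t+2e^{-k/n}+7\eta\Big).$$

The proof is in Appendix B. The idea is that a cut revealing a large model error uses up a constant amount of relative entropy, and only $O(k)$ units are available. Such cuts do the most harm when they fall in the longest cycles, which leads to (4).

**Corollary 2.** *Under Assumption 1, let $0<\varepsilon\le1/2$, $k=\lceil n\ln(8/\varepsilon)\rceil$, and $\eta\le\varepsilon/28$. Then $\phi^{\rm LD}-LB(t)\le\varepsilon MR$ whenever $t\ge180\,\bar A(t)/\varepsilon$. In particular:*

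*(a) With $N$ workers and equal solve times, $O(\min\{\varepsilon^{-2},\sqrt k/\varepsilon\})$ rounds suffice.*

*(b) Suppose that $W\le N$ workers serve the queue in first-in, first-out order, and that each solve of scenario $s$ takes at most $\tau_s$. With $\bar\tau:=\frac1N\sum_s\tau_s$, it suffices that*

$$t\ge\frac{360\sqrt k}{\varepsilon}\cdot\frac{N\bar\tau}W.$$

**Proof.** The first claim follows from Theorem 2 because $2e^{-k/n}+7\eta\le\varepsilon/2$. In (a), take the solve time as the unit, so that $A_s(T)=\sqrt{\min\{T,k\}}$.

In (b), while a job waits, all workers are busy with jobs queued before it, and there is at most one such job per scenario. A cycle of $s$ therefore lasts at most $\tau_s+N\bar\tau/W$. It follows that $\bar A(t)\le2\sqrt k\,N\bar\tau/W$. □

The method does not need to know the $\tau_s$. If $W=N$, one scenario takes time $\tau\ge1$, and the others take time 1, then the bound in (b) is proportional to $1+(\tau-1)/N$. The partitioned method spends at least $\tau$ per iteration on the same input.

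Theorem 2 also locates the role of the coefficient of variation, which Lim et al. (2021) used as a first indicator. If scenario $s$ has had $T_s\le k$ cycles, with empirical coefficient of variation $\mathrm{CV}_s$, then

$$A_s(t)/t=\sqrt{(1+\mathrm{CV}_s^2)/T_s}.$$

After that stage, only the $k$ longest cycles enter the bound.

## 5. A Lower Bound

A *schedule* fixes the times at which the solves of each scenario start and finish. The method may know the schedule, and it chooses the multiplier for each solve.

**Theorem 3.** *Fix a schedule with $\nu$ solves finished by time $t$. Suppose that $(0,t]$ can be divided into $P$ consecutive periods, and that there are disjoint groups $S_1,\dots,S_P$ of $m$ scenarios each, such that every scenario in $S_j$ finishes at most $h-1$ solves in period $j$. Assume that $P\le h\le n/8$ and*

$$\frac{64\max\{P,\sqrt h\}\,\ln(4n(\nu+N))}n\le\frac mN\le\frac1{2P}.\tag{7}$$

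*Then, for every deterministic black-box method, there is a two-stage SMIP satisfying Assumption 1 on which the output at time $t$ has error at least $MR\,m/(12N\sqrt h)$.*

The proof is in Appendix C. Each group holds a problem that takes $h$ solves to resolve, and useful work on it can begin only after the preceding group has finished.

**Corollary 3.** *Fix $\beta\ge1$, let $n$ be sufficiently large, and let $\sqrt n\le N\le n^\beta$. Take a list of at most $n^\beta$ positive solve times with sum $t$. Let $\sigma_h$ be the sum of the $h$ largest, where $2\le h\le n/10$, and suppose that*

$$\lceil2t/\sigma_h\rceil\le\min\Big\{h,\frac{\sqrt n}{512(\beta+1)\ln n}\Big\}.\tag{8}$$

*Then there is a schedule in which each scenario runs through this list back to back, in its own order, and on which every deterministic black-box method has worst-case error at least $MR\,\sigma_h/(200\sqrt h\,t)$.*

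**Proof.** Use $P=\lceil2t/\sigma_h\rceil\le3t/\sigma_h$ equal periods and $m=\lfloor N/(2P)\rfloor\ge N/(4P)$. For a scenario in $S_j$, run the $h$ longest solves consecutively. Insert this block among the other solves as late as possible, subject to its starting no later than period $j$ does.

Each other solve, and each period, has length at most $\sigma_h/2$. The block therefore covers period $j$. Apply Theorem 3 with $h+1$ in place of $h$. Condition (7) follows from (8) and $\nu\le n^{2\beta}$. □

For $T\ge2$ unit solve times, take $h=\min\{T,\lfloor n/10\rfloor\}$. Condition (8) holds for $T$ up to a constant multiple of $n^{3/2}/\ln n$, and the error is then at least $MR\sqrt h/(200T)$. Thus, for $N$ as in Corollary 3 and $(\ln n)/n\le\varepsilon\le1/300$, a deterministic method needs

$$\Omega(\min\{\varepsilon^{-2},\sqrt n/\varepsilon\})$$

rounds, with a constant depending on $\beta$. This matches Corollary 2(a) up to $O(\sqrt{\log(1/\varepsilon)})$.

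For a general list, put $\omega:=\max_{2\le h\le n/10}\sigma_h/\sqrt h$. The $i$th largest time is $O(\omega/\sqrt{\min\{i,n\}})$, so $\bar A(t)=O(\omega\sqrt{\log(n/\varepsilon)})$ for the $k$ of Corollary 2. Whenever the maximizing $h$ satisfies (8), the term $\bar A(t)/t$ in Theorem 2 is therefore tight up to this logarithmic factor, in the worst case over orderings.

## 6. Conclusions

The two ways of relaxing synchronization are governed by different statistics. On a fixed table of solve times, the partitioned method is governed by (3), and it gains at most a logarithmic factor. Asynchronous dual decomposition can be made to depend only on the scenario average of (4), with an error that decays like $1/t$ once this average stops growing.

Our lower bound does not cover randomized methods, and it matches the upper bound only for relative errors above roughly $1/n$. We have not tested Algorithm 1 computationally. Its sampling step costs much more than a subgradient step, so it is best suited to problems whose subproblems dominate the running time.

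## Appendix A. Proofs from Section 3

**Proof of Theorem 1.** A *path* is a sequence of jobs $(s_i,i)$ in consecutive iterations such that $s_i$ and $s_{i+1}$ share a batch of $\mathcal P^i$. Its weight is its total solve time. Let $X$ be the largest path weight, and let $X_J$ be the largest weight of a path spanning exactly the window $J$. The list-scheduling bound (Graham 1966) gives

$$\max\{X,\Xi/W\}\le\mathcal T_K\le X+\Xi/W.$$

It remains to compare $\mathbb EX$ with $\sum_JG(J)$.

We use the following packing fact. Nonnegative numbers with sum $x$ can be split into at most $2x+1$ groups, each of which is a singleton or has sum at most 1. To see this, merge groups for as long as a merged sum stays at most 1. At most one final group has sum at most $1/2$.

*Upper bound.* Divide a path spanning $J$ into maximal intervals $I_1,\dots,I_m$ on which it stays in one scenario. Let $r_a$ be the rank of that scenario's total on $I_a$, with ties broken in a fixed way. Put $x:=\sum_a\log_N(N/r_a)$.

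Every summand lies in $[0,1]$. Each group given by the packing fact becomes feasible in (3) once the remaining intervals are assigned rank $N$. The path therefore has weight at most $(2x+1)G(J)$.

The intervals and ranks determine the sequence of jobs. This sequence is a path with probability at most $(K/N)^{m-1}$, because its changes of scenario involve independent partitions. Since $\sum_{r=1}^N\sqrt{N/r}\le2N$,

$$\mathbb E\sum_{\rm paths}N^{x/2}\le\sum_{\rm divisions}(K/N)^{m-1}(2N)^m\le2N(1+2K)^{\ell-1}\le N^5.$$

The last step uses $1+2K\le K^3$ and $K^{\ell-1}<N$. By Jensen's inequality, the largest $x$ has expectation at most 10. Hence $\mathbb EX_J\le21G(J)$, and $X\le\sum_JX_J$ gives the upper bound.

*Lower bound in one window.* Take a maximizer in (3). The numbers $2\log_N(4N/r_a)$ sum to at most $2+2\ell\log_N4\le10$. By the packing fact, some group of intervals contributes at least $G(J)/21$ and is either a singleton or satisfies

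$$\prod_a\frac{r_a}{4N}\ge N^{-1/2}.\tag{A.1}$$

A singleton's contribution is collected by a path that stays in one scenario.

In the other case, renumber the intervals of the group in time order. Let $D_a$ be the set of the $r_a$ highest-ranked scenarios on $I_a$. Let $\varphi_a$ be the permutation that moves each batch along a uniformly random cycle, using the partition at the last iteration of $I_a$. Put $E_1:=D_1$ and $E_{a+1}:=\varphi_a(E_a)\cap D_{a+1}$. If the last of these sets is nonempty, then $X_J\ge G(J)/21$.

Let $N\ge4$, fix sets $D,E$, and put $Y:=|\varphi_a(E)\cap D|$ and $y:=|D||E|/N$. Each $\varphi_a(s)$ is uniform on $S\setminus\{s\}$, so $\mathbb EY\ge y-1$. For $s'\ne s$, condition on a value of $\varphi_a(s)$ other than $s'$. By symmetry, each value of $\varphi_a(s')$ then has probability at most $1/(N-3)$. Counting the diagonal terms and the terms with $\varphi_a(s)=s'$ separately, we obtain

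$$\mathbb EY^2\le\frac{2|D||E|}{N-1}+\frac{(|D||E|)^2}{(N-1)(N-3)}.$$

If $y\ge4\sqrt N$, this and $y\le N$ give $\operatorname{Var}Y=O(y)$. Chebyshev's inequality then gives $\mathbb P(Y<y/4)=O(N^{-1/2})$.

Apply this estimate successively, using (A.1). With probability $1-O(\ell/\sqrt N)$, every $a$ satisfies $|E_a|\ge N\prod_{b\le a}r_b/(4N)\ge\sqrt N$. Thus $\mathbb EX_J\ge G(J)/42$ when $N$ exceeds an absolute constant $N_0$. For $N\le N_0$, the best single interval gives $X_J\ge G(J)/\ell\ge G(J)/N_0$.

*Joining windows.* We claim that $\ell$ successive partitions connect any given $s$ to any given $s'$ with probability at least $1/3$. This is trivial if $s=s'$ or $N\le3$.

Otherwise, put unit mass on $s$ and average it within batches at each step. By the variance formula for sampling without replacement, each step multiplies the expected squared distance to the uniform vector by $(N-K)/(K(N-1))\le1/K$. The final vector $f$ therefore satisfies $\mathbb E\|f\|^2\le2/N$. Its support is the reachable set and has size at least $1/\|f\|^2$, so its expected size is at least $N/2$. By symmetry, $s'$ is reached with probability at least $(N/2-1)/(N-1)\ge1/3$.

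Now select every second window. Consider a best path up to the end of one selected window and a best path within the next selected window. Both are independent of the partitions between them, so they can be joined with conditional probability at least $1/3$. The largest path weight never decreases as iterations are added. Hence $\mathbb EX$ is at least one third of the sum of $\mathbb EX_J$ over the selected windows. Choosing the better parity gives $\mathbb EX\ge\frac16\sum_J\mathbb EX_J$. □

## Appendix B. Proofs from Section 4

We use three standard facts. Write $\mathrm{KL}$ for relative entropy. Let $\pi$ have density proportional to $e^{f(\lambda)-k\|\lambda\|^2/2}$ on $B$, with $f$ concave.

* The measure $\pi$ is log-concave: $\pi(\theta D+(1-\theta)E)\ge\pi(D)^\theta\pi(E)^{1-\theta}$ for convex sets $D,E$ and $0<\theta<1$ (Prékopa 1971).
* For every 1-Lipschitz $g$ and every distribution $\pi'$, the transport inequality holds (Bobkov and Ledoux 2000):
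$$|\mathbb E_\pi g-\mathbb E_{\pi'}g|\le\sqrt{2\,\mathrm{KL}(\pi'\|\pi)/k}.\tag{B.1}$$
* Pinsker's inequality states that $|\pi(E)-\pi'(E)|\le\sqrt{\mathrm{KL}(\pi'\|\pi)/2}$.

**Lemma 1.** *Let $\pi$ be as above, let $g$ be concave and 2-Lipschitz on $B$, and put $H:=\mathrm{KL}(\pi'\|\pi)$. Then*

$$\mathbb E_\pi g\le4\,\mathbb E_{\pi'}g^++2\sqrt{2H/k}\cdot\mathbf 1\{H>1/50\}.$$

**Proof.** If $H>1/50$, apply (B.1). Now suppose that $H\le1/50$ and that $\bar g:=\mathbb E_\pi g>0$.

The function $F(u):=\pi(g\ge u)$ is log-concave, because $g$ is concave and $\pi$ is log-concave. Also, $\pi(F(g)\le x)\le x$ for $x\in[0,1]$, so $\mathbb E_\pi[-\ln F(g)]\le1$. Jensen's inequality gives $F(\bar g)\ge1/e$. By Pinsker's inequality, $\pi'(g\ge\bar g)\ge1/e-1/10>1/4$. Hence $\mathbb E_{\pi'}g^+\ge\bar g/4$. □

From here on, $M=R=1$. Fix $t$ and a scenario, and omit its index. Let $J$ be as in Section 4.1. Put

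$$A:=A(t),\qquad A_0:=0,\qquad\Delta_j:=t_j-t_{j-1},\qquad H_j:=\mathrm{KL}(\pi_{j+1}\|\pi_j).$$

Put also $\alpha:=e^{-k/n}$ and $\lambda^\circ:=(1-\alpha)\lambda^*$. The sequence $A_j$ is nondecreasing, and $\Delta_j\le A_j\le A$ for $j\le J$. The next two lemmas are trivial when $J=0$, so we assume $J\ge1$ in their proofs.

**Lemma 2.** *We have*

$$\int_0^{t_J}\big[\mathcal L(\lambda^*)-\mathcal L(\hat\lambda)-\langle z,\lambda^\circ-\hat\lambda\rangle\big]\le71A+(2\alpha+\eta)t+\eta\int_0^t\|z\|-\frac12\sum_{j=1}^{J-1}w_jH_j.$$

**Proof.** Let $\gamma$ have density proportional to $e^{-k\|\lambda\|^2/2}$ on $B$, and define

$$\Phi_j(\pi):=\mathbb E_\pi\big[t_jU_j(\lambda)-\langle Z(t_j),\lambda\rangle\big]-w_j\,\mathrm{KL}(\pi\|\gamma).$$

The definition of $\pi_j$ gives $\Phi_j(\pi)=\Phi_j(\pi_j)-w_j\mathrm{KL}(\pi\|\pi_j)$ for every $\pi$.

Put $g_j:=U_j-\psi_j$ and $\bar g_j:=\mathbb E_{\pi_j}g_j$. The function $g_j$ is concave and 2-Lipschitz, and $U_j-U_{j+1}=g_j^+$. On $B$, we have $g_j\le\psi_0-\mathcal L\le2$. Since $\psi_j$ is affine,

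$$\mathbb E_{\pi_j}U_j=\psi_j(m_j)+\bar g_j\le\mathcal L(\lambda_j)+\eta+\bar g_j.$$

*An upper bound on the potential.* Write $Y_j:=Z(t_j)-Z(t_{j-1})$. Because $w_{j+1}\ge w_j$,

$$\Phi_{j+1}(\pi_{j+1})\le\Phi_j(\pi_j)+\Delta_{j+1}\mathbb E_{\pi_{j+1}}U_{j+1}-\langle Y_{j+1},m_{j+1}\rangle-w_jH_j-t_j\mathbb E_{\pi_{j+1}}g_j^+.$$

Also, $\Phi_1(\pi_1)\le\Delta_1\mathbb E_{\pi_1}U_1-\langle Y_1,m_1\rangle$. Summing gives

$$\Phi_J(\pi_J)\le\sum_{j=1}^J\big[\Delta_j(\mathcal L(\lambda_j)+\eta+\bar g_j)-\langle Y_j,m_j\rangle\big]-\sum_{j=1}^{J-1}\big[w_jH_j+t_j\mathbb E_{\pi_{j+1}}g_j^+\big].\tag{B.2}$$

*A lower bound on the potential.* Let $\pi^*$ be the law of $\lambda^\circ+\alpha X$, where $X\sim\gamma$. It has mean $\lambda^\circ$, and it is supported in $B$ within distance $2\alpha$ of $\lambda^*$. Its density with respect to $\gamma$ is at most $\alpha^{-n}e^{k/2}=e^{3k/2}$. Since $U_J\ge\mathcal L$,

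$$\Phi_J(\pi_J)\ge\Phi_J(\pi^*)\ge t_J(\mathcal L(\lambda^*)-2\alpha)-\langle Z(t_J),\lambda^\circ\rangle-60A.\tag{B.3}$$

*The model errors.* First consider the indices with $t_j<4\Delta_j$. If $i$ is the last of them, their cycle lengths sum to at most $t_i<4A$. Since $\bar g_j\le2$, these indices and the index $J$ together contribute at most $10A$ to $\sum_j\Delta_j\bar g_j$.

For any other index, Lemma 1 gives

$$\Delta_j\bar g_j\le t_j\mathbb E_{\pi_{j+1}}g_j^++2\Delta_j\sqrt{2H_j/k}\cdot\mathbf 1\{H_j>1/50\}.$$

If $H_j>1/50$, then $w_jH_j/4\ge A_j/(5k)$. By the arithmetic-geometric mean inequality,

$$2\Delta_j\sqrt{2H_j/k}\le\frac{w_jH_j}4+\frac{\Delta_j^2}{5A_j}\le\frac{w_jH_j}2+\frac{\Delta_j^2-A_j^2/k}{5A_j}.$$

When cycle $j$ enters the sum in (4), it displaces at most one term, of size at most $A_{j-1}^2/k$. When it does not enter, $\Delta_j^2\le A_{j-1}^2/k$. In both cases,

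$$\Delta_j^2-A_j^2/k\le A_j^2-A_{j-1}^2\le2A_j(A_j-A_{j-1}).$$

The resulting terms telescope, so

$$\sum_{j=1}^J\Delta_j\bar g_j\le11A+\sum_{j=1}^{J-1}\Big[\frac{w_jH_j}2+t_j\mathbb E_{\pi_{j+1}}g_j^+\Big].\tag{B.4}$$

Combine (B.2)–(B.4). Replacing each $m_j$ by $\lambda_j$ costs at most $\eta\sum_j\|Y_j\|\le\eta\int_0^t\|z\|$. □

**Lemma 3.** *With $v:=\mu-\hat\lambda$, we have*

$$\int_0^{t_J}\langle z,v\rangle+\Big\|\int_0^{t_J}v\Big\|\le4A+4\eta t+\frac12\sum_{j=1}^{J-1}w_jH_j.$$

**Proof.** Put $d_j:=\lambda_{j-1}-\lambda_j$. During cycle $j$, the posted vector is $\lambda_{j-1}+\zeta_{j-1}$. By (5), $z=\zeta_{j-1}+d_j-v$ on this cycle, and hence

$$\langle z,v\rangle\le\langle\zeta_{j-1},v\rangle+\tfrac12\|d_j\|^2-\tfrac12\|v\|^2.$$

The integral of $v$ over the cycle is $V_j$, so the integral of $\|v\|^2$ is at least $\|V_j\|^2/\Delta_j\ge\|V_j\|^2/A_j$. Therefore

$$\int_0^{t_J}\langle z,v\rangle\le\sum_{j=1}^J\Big[\langle\zeta_{j-1},V_j\rangle+\frac{\Delta_j\|d_j\|^2}2-\frac{\|V_j\|^2}{2A_j}\Big].\tag{B.5}$$

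Step 4 is an online gradient step (Zinkevich 2003). For every $\zeta\in B$, nonexpansiveness of $P_B$ gives

$$\langle\zeta_{j-1}-\zeta,V_j\rangle\le\frac{A_j}2\big(\|\zeta_{j-1}-\zeta\|^2-\|\zeta_j-\zeta\|^2\big)+\frac{\|V_j\|^2}{2A_j}.$$

The first terms on the right sum to at most $2A$, because $A_j$ is nondecreasing and $B$ has diameter 2. Choose $\zeta$ so that $-\langle\zeta,\sum_jV_j\rangle=\|\sum_jV_j\|$. By (B.5), the left side of the lemma is then at most $2A+\frac12\sum_j\Delta_j\|d_j\|^2$.

Applying (B.1) to linear functions gives $\|m_j-m_{j+1}\|^2\le2H_j/k$. All the points involved lie in $B$, so $\|d_{j+1}\|^2\le\|m_j-m_{j+1}\|^2+8\eta$. Using $\Delta_{j+1}\le A_j+(A_{j+1}-A_j)$, we obtain

$$\tfrac12\Delta_{j+1}\|d_{j+1}\|^2\le\frac{A_jH_j}k+2(A_{j+1}-A_j)+4\eta\Delta_{j+1}.$$

Finally, $A_j/k\le w_j/2$ and $\frac12\Delta_1\|d_1\|^2\le2A_1$. Summing completes the proof. □

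**Proof of Theorem 2.** The first inequality holds because $\bar\mu(t)\in\mathcal C$. The second holds because each $\mathcal L_s$ is concave and 1-Lipschitz.

For the third, define

$$\Gamma_s:=\int_0^t\big[\mathcal L_s(\lambda_s^*)-\mathcal L_s(\hat\lambda_s)-\langle z_s,\lambda_s^\circ-\mu_s\rangle\big]+\Big\|\int_0^t(\mu_s-\hat\lambda_s)\Big\|.$$

At all times, $z\in\mathcal C^\perp$ and $\lambda^\circ-\mu\in\mathcal C$. The inner products therefore cancel in the sum over scenarios, and

$$\sum_s\Gamma_s=Nt\,(\phi^{\rm LD}-LB(t)).$$

Split both integrals in $\Gamma_s$ at $t_J$. Lemmas 2 and 3 bound the part on $[0,t_J]$, and their entropy terms cancel.

The remaining interval consists of at most two cycles, so its length is at most $2A_s(t)$. On it, $\hat\lambda_s=0$ and $z_s=p_s-\mu_s$, with $\|p_s\|\le2$. Its contribution per unit time is at most

$$1+\|z_s\|+\langle z_s,\mu_s\rangle+\|\mu_s\|\le3+4\|\mu_s\|-\|\mu_s\|^2\le7.$$

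Thus

$$\Gamma_s\le89A_s(t)+(2\alpha+5\eta)t+\eta\int_0^t\|z_s\|.$$

Because $z$ is an orthogonal projection of $p$, we have $\sum_s\|z_s\|\le\sqrt N\,\|p\|\le2N$. Summing over $s$ and dividing by $Nt$ gives the result. □

## Appendix C. Proofs from Section 5

**Proof of Theorem 3.** By scaling, it suffices to treat $M=2$ and $R=3$. Put

$$\theta:=h^{-1/2},\qquad\rho:=m/N,\qquad\delta^2:=8\ln(4n(\nu+N))/n.$$

Condition (7) gives

$$2P\delta^2\le\rho/4,\qquad\delta^2\le\theta\rho/4,\qquad P\delta\le1/4.\tag{C.1}$$

Write vectors as $(a,b)\in\mathbb R^d\times\mathbb R^d$ with $d=\lfloor n/2\rfloor$, ignoring any remaining coordinate. Let $[u]:=u/\|u\|$, with $[0]:=0$. Put $g(s):=j$ if $s\in S_j$, and $g(s):=0$ if $s$ belongs to no group.

We construct finite sets $X_s$ and take

$$\mathcal L_s(\lambda)=\min\Big\{\frac{\theta\rho}2,\ -\max_{x\in X_s}\langle\lambda,x\rangle\Big\}.\tag{C.2}$$

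This function has the form (1). Binary second-stage variables select either the first-stage vector $0$ at cost $\theta\rho/2$, or a vector in $-X_s$ at cost 0.

Treat the method's output as one more solve of every scenario, placed at the end of period $P$. There are then $\nu+N$ solves, and a scenario in $S_j$ has at most $h$ of them in period $j$.

*Construction.* Start with empty sets and process the solves in order of completion. At the start of period $j$, draw $u_j$ uniformly from the unit vectors of $\mathbb R^d$ orthogonal to $u_1,\dots,u_{j-1}$. Let $\Pi_j$ be the projection onto the orthogonal complement of $u_1,\dots,u_j$.

When a solve of scenario $s$ at $(a,b)$ finishes in period $j$, add to $X_s$ the point

$$x=\Big(\theta\sum_{i\le j}u_i+(P-j)\,\theta\delta\,[\Pi_ja],\ \ y\Big).\tag{C.3}$$

The second component $y$ is chosen as follows.

* If $j<g(s)$, set $y=\delta[b]$.
* If $j=g(s)$, draw $y$ uniformly from the unit vectors orthogonal to all $y$ previously drawn for $s$ in this period and to the $b$-parts of all solves of $s$ in this period, including the current one.
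* If $j>g(s)$, set $y=0$.

Answer the solve according to (C.2), using the current set $X_s$. Let $v_s$ be the sum of the random vectors $y$ drawn for $s$. These vectors are orthonormal, so $\|v_s\|\le\sqrt h$.

*A good outcome.* We require the following inequalities for every solve $(a,b)$, of scenario $s$ in period $j$:

(i) $|\langle[\Pi_ja],u_i\rangle|\le\delta$ for all $i>j$;

(ii) if $j<g(s)$, then $|\langle[b],y\rangle|\le\delta$ for every random $y$ drawn for $s$, and $|\langle[b],v_s\rangle|\le\delta\sqrt h$.

Each random vector in (i) and (ii) is drawn after $(a,b)$ is determined. Conditionally on the past, it is uniform on the unit sphere of a subspace of dimension at least $n/4$. Its inner product $\chi$ with an earlier unit vector therefore satisfies $\mathbb E[e^{r\chi}\mid\text{past}]\le e^{2r^2/n}$ for all real $r$.

By the Chernoff bound, each required inequality fails with probability at most $2e^{-n\delta^2/8}$. For $v_s$, the bound is applied to a martingale with at most $h$ increments. There are at most $n(\nu+N)$ inequalities, so all of them hold with probability at least $1/2$. Fix such an outcome.

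*The answers are consistent.* Let $x$ be the point added for a solve at $\lambda=(a,b)$ in period $j$. Let $x'$ be a point added later to the same set, in period $j'\ge j$. We show that $\langle\lambda,x'\rangle\le\langle\lambda,x\rangle$.

By (i), the first components contribute at most

$$\theta\delta\,\|\Pi_ja\|\,\big[(j'-j)+(P-j')-(P-j)\big]=0$$

to $\langle\lambda,x'-x\rangle$. For the second components $y$ and $y'$, there are two cases. If $j<g(s)$, then (ii) gives $\langle b,y'\rangle\le\delta\|b\|=\langle b,y\rangle$. If $j\ge g(s)$, both inner products are zero.

Every answer thus remains optimal for the final sets $X_s$. Because the method is deterministic, the constructed run is a valid run on the final instance.

*The output has value at most zero.* The point added for the output $\lambda_s=(a_s,b_s)$ has inner product at least $\theta\langle a_s,\sum_{i\le P}u_i\rangle$ with $\lambda_s$. Since $\sum_sa_s=0$, (C.2) gives $\sum_s\mathcal L_s(\lambda_s)\le0$.

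*The optimal value is $\theta\rho/2$.* Put $u_{P+1}:=0$ and define

$$\lambda_s^*:=\begin{cases}(u_g-u_{g+1}-\rho u_1,\ -\theta v_s),&g=g(s)\ge1,\\[4pt]\Big(-\rho u_1,\ \dfrac{\theta}{N-mP}\displaystyle\sum_{s':\,g(s')\ge1}v_{s'}\Big),&g(s)=0.\end{cases}$$

The first components sum to $mu_1-N\rho u_1=0$, and the second components also sum to zero. Since $mP\le N/2$, each second component has norm at most 1. Hence $\lambda^*\in\mathcal C$ and $\|\lambda_s^*\|\le3$.

Let $x\in X_s$ have been added in period $j$. If $g(s)=0$, then $\langle\lambda_s^*,x\rangle=-\theta\rho$.

If $g=g(s)\ge1$, then by (i) the first components contribute at most

$$\theta\,\mathbf 1\{j=g\}-\theta\rho+2P\theta\delta^2.$$

The second components contribute $-\theta$ if $j=g$ and zero if $j>g$. If $j<g$, they contribute at most $\delta^2$ by (ii).

In every case, (C.1) gives $\langle\lambda_s^*,x\rangle\le-\theta\rho/2$. Therefore $\mathcal L_s(\lambda_s^*)=\theta\rho/2$ for all $s$. This is the largest value that (C.2) can take, so $\lambda^*$ is optimal.

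Finally, (C.3) gives $\|x\|^2\le\theta^2P+(P\theta\delta)^2+1\le4$, so Assumption 1 holds. The error of the output is at least $\theta\rho/2=MR\,m/(12N\sqrt h)$. □
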